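# The Exact Proportion of Resolutions at Which the Risk of Wavelet Thresholding Can Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stein's unbiased estimate of the risk of wavelet thresholding has a random error of order $\sqrt N$, which for smooth signals exceeds the risk itself. At a prescribed sample size $N$, no estimate has the right order for all signals. In this paper, the signal is fixed, and we count the resolutions $J=\log_2N$ at which the order of the risk can be determined. We work in the Gaussian sequence model with unit noise variance and consider continuous thresholding functions with polynomially bounded slope. The risk is taken at the universal or the oracle threshold, and values below $J$ are not distinguished. We construct an estimate that uses no information about smoothness. For soft thresholding and every signal of Lipschitz regularity $\gamma\ge1/4$, it is correct up to a factor $K$ at all but an asymptotic proportion $1/(4\gamma+1)+O(1/K)$ of the resolutions. No estimate has a worst-case proportion below $1/(4\gamma+1)$. If the shrinkage of a large coefficient $y$ decays like $|y|^{1-\lambda}$, the sharp proportion becomes $1-4\gamma/(\lambda(4\gamma+1))$, and for SCAD it equals one. If a factor slightly larger than $\ln N$ is tolerated, the proportion is $1/(4\gamma+1)$ for every function in the class. The results extend to Besov bodies. They also determine the best coverage, averaged over resolutions, of confidence balls whose squared radius is of the order of the soft thresholding risk.

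**Keywords:** wavelets; thresholding; risk estimation; adaptive confidence sets; minimax bounds

**MSC:** 62G05; 62G15; 62G20

## 1. Introduction

Thresholding of wavelet coefficients is a standard way to remove noise from a signal [1,2]. Many functions intermediate between soft and hard thresholding have been proposed [3–6], and Johnstone [7] described a class that contains them. Whichever function is used, one would like to know from the data how large the remaining error is.

Kudryavtsev and Shestakov [8] studied this question for the whole class by means of Stein's unbiased risk estimate (SURE) [9]. For signals of Lipschitz regularity $\gamma>1/2$, they proved that the minimized SURE is asymptotically normal around the oracle risk, with standard deviation $\sigma^2\sqrt{2N}$. They named confidence intervals and concrete error values as the next goal. Their results also reveal an obstacle. Up to logarithms, the oracle risk is at most $N^{1/(2\gamma+1)}=o(\sqrt N)$, so the estimate is negative with probability tending to $1/2$. The confidence sets of [10,11] work on the same scale $\sqrt N$, which cannot be improved for unrestricted signals [12].

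Smoothness removes this obstacle only in part. A signal of regularity $\gamma\ge1/4$ can carry energy of order $N^{1/(4\gamma+1)}$ that no test detects reliably [13,14]. For this reason, honest confidence balls adapt only to regularities between $\gamma$ and $2\gamma$ [15,16]. The usual remedy is to exclude inconvenient signals by a self-similarity [17,18], polished tail [19] or excessive bias [20] condition.

We exclude no signals. Instead, we ask at how many of the resolutions $J=1,\dots,n$ one fixed signal can mislead an estimate. The model and the standing assumptions are given in Sections 2 and 3. Let $N^\kappa$ be the order of the undetectable energy in a Besov body; for Lipschitz regularity $\gamma$, we have $\kappa=\min\{1/2,1/(4\gamma+1)\}$. We measure accuracy by the ratio of the estimate to the risk, after adding $J$ to both. The main result, Theorem 3, gives the limiting minimax proportion of failures.

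| Tolerated factor | Thresholding function | Proportion of failures |
|---|---|---|
| $K_J$ with $K_J/J\to\infty$, $\ln K_J=o(J)$ | any in the class | $\kappa$ |
| constant $K$, then $K\to\infty$ | shrinkage of order $\lvert y\rvert^{1-\lambda}$ | $1-(1-\kappa)/\lambda$ |
| constant $K$, then $K\downarrow1$ | any in the class | $1$ |

One estimate, which does not depend on the Besov body, attains these values. Its relative error tends to zero whenever the risk exceeds $N^{\kappa+\varepsilon}$ (Theorem 1). For soft thresholding at the universal threshold, it has the right order at essentially half of the resolutions or more, with no assumption on the signal (Theorem 2). Theorem 4 treats confidence balls.

The mechanism is the following. Invisible energy lies in small coefficients, so it doubles when $J$ increases by one. It also cannot exceed $N^\kappa$ by more than logarithmic factors. Therefore, it can dominate the risk only for a limited number of steps, unless the risk decreases in between. The speed of such a decrease is determined by the thresholding function.

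Several tools are borrowed. Thresholding of blockwise unbiased estimates is used for quadratic functionals in [21,22], and the chi-square calculation for random signs and positions is classical [13,14]. Our condition for a good resolution is related to the excessive bias restriction of [20]. To our knowledge, it has not been observed that such a condition holds automatically at a definite proportion of resolutions, and the sharp proportions are new.

## 2. Wavelet Decomposition

Let $\theta_{j,k}$, $j\ge0$, $0\le k<2^j$, be the coefficients of a signal in an orthonormal wavelet basis. At resolution $J$, with $N=2^J$, we observe

$$Y_{j,k}=\mu_{j,k}+z_{j,k},\qquad \mu_{j,k}=2^{J/2}\theta_{j,k},\qquad 0\le j<J,\quad 0\le k<2^j,\tag{1}$$

where the $z_{j,k}$ are independent and standard normal. Thus, the noise variance is known and normalized to one. The array $\theta$ is the same for all $J$, and the joint law of the noise for different $J$ is arbitrary. For sampled signals, the relation between $\mu$ and $\theta$ is approximate [8]. We take it to be exact.

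For $1\le p\le\infty$, $M>0$ and $s>\max\{0,1/p-1/2\}$, define the Besov body

$$\Theta=\big\{\theta:\ \|\theta_{j,\cdot}\|_p\le M2^{-j(s+1/2-1/p)}\text{ for all }j\big\}.$$

The case $p=\infty$, $s=\gamma$ is the Lipschitz condition used in [8]. Put $\bar p=\min\{p,2\}$ and

$$\kappa=\min\Big\{\frac12,\ \frac1{4s+2-2/\bar p}\Big\}.$$

For an arbitrary $\theta$, let

$$I_j=\sum_k\min\{\mu_{j,k}^2,1\},\qquad H_J=1+\sum_{j<J}\min\{2^{j/2},I_j\}.$$

The quantity $I_j$ is the ideal risk [1] of level $j$ at resolution $J$. The quantity $H_J$ will bound the part of the risk that can escape detection.

**Remark 1.** The letters $C$ and $c$ denote positive constants whose values may vary. They may depend on the thresholding function and, in statements about $\Theta$, on $s,p,M$. They do not depend on $J$, $n$, $K$ or $\theta$.

**Lemma 1.** *For every $\theta$, the sequence $H_J$ is nondecreasing and $H_J\le4\sqrt N$. If $\theta\in\Theta$, then $H_J\le CJN^\kappa$ and $\sum_{j<J}I_j\le CJN^{1/(2s+1)}$.*

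**Proof.** The first two claims follow from the definition. Let $\alpha=\bar p(s+1/2)-1>0$. Using Hölder's inequality when $p>2$, we obtain

$$I_j\le\sum_k|\mu_{j,k}|^{\bar p}\le M^{\bar p}N^{\bar p/2}2^{-\alpha j}.$$

Hence, for $\nu>0$,

$$\min\{2^{\nu j},I_j\}\le(2^{\nu j})^{\alpha/(\alpha+\nu)}I_j^{\nu/(\alpha+\nu)}\le CN^{\bar p\nu/(2\alpha+2\nu)}.$$

It remains to take $\nu=1/2$ and $\nu=1$ and to note that $I_j\le2^j$. □

## 3. Thresholding of Wavelet Coefficients

As in [7,8], we consider the thresholding functions

$$\rho_h(y,T)=(y-h(y,T))\,\mathbb I(|y|>T).$$

Throughout the paper, $h$ is odd in $y$, $h(T,T)=T$, and $0\le h(y,T)\le T$ for $y\ge T$. We also assume that $h(\cdot,T)$ is Lipschitz on $[T,\infty)$, with $|h'_y(y,T)|\le C(1+T)^a$ for some $a\ge0$.

For $\lambda\ge1$, consider the following conditions, required for all $y>T\ge1$:

$$(U_\lambda)\quad h(y,T)\le CT(T/y)^{\lambda-1},\qquad\qquad(L_\lambda)\quad h(y,T)\ge cT(T/y)^{\lambda-1}.$$

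We say that $h$ has *index* $\lambda$ if both hold, and index $\infty$ if $(U_\lambda)$ holds for every $\lambda$. Every $h$ satisfies $(U_1)$. Soft thresholding has index one.

The risk is

$$R_J(T)=\sum_{j<J}\sum_kr(\mu_{j,k},T),\qquad r(\mu,T)=\mathsf E\big(\rho_h(\mu+z,T)-\mu\big)^2,\quad z\sim N(0,1).$$

Let $T_U=\sqrt{2\ln N}$ be the universal threshold, and let $R_J(T_{\min})=\inf_{0\le T\le T_U}R_J(T)$ be the oracle risk. The symbol $R_J$ denotes either $R_J(T_U)$ or $R_J(T_{\min})$.

For a given $\lambda$, put $A=4T_U$ and

$$w(\mu)=\min\big\{\mu^2,\ \max(1,A^{2\lambda}|\mu|^{2-2\lambda})\big\},\qquad W_J=J+\sum_{j<J}\sum_kw(\mu_{j,k}).$$

Note that $w(\mu)=\mu^2$ for $|\mu|\le A$, and $w(\mu)\le A^2\min\{\mu^2,1\}$ for all $\mu$.

**Lemma 2.** *Let $\Phi$ be the standard normal distribution function. For all $\mu$ and $T\ge0$,*

$$r(\mu,T)\ge\Phi(-1)\min\{\mu^2,1\},\qquad r(\mu,T)\ge\Phi(-T-1),\qquad r(\mu,T)\ge\tfrac12\mu^2\,\mathbb I(|\mu|\le T).\tag{2}$$

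*Under $(U_\lambda)$, we have $r(\mu,T_U)\le C(w(\mu)+J/N)$. Under $(L_\lambda)$, for each $c_0\in(0,1]$, we have $r(\mu,T)\ge c\,w(\mu)$ whenever $\max\{1,c_0T_U\}\le T\le T_U$, with $c$ depending on $c_0$.*

**Proof.** Let $\mu\ge0$, $Y=\mu+z$ and $\rho=\rho_h(Y,T)$. If $z\le-1$, then $\rho\le\max\{\mu-1,0\}$. If $z\ge T+1$, then $\rho\ge\mu+1$. If $\mu\le T$ and $z\le0$, then $\rho\le0$. This proves (2).

Assume $(U_\lambda)$ and let $T=T_U$. For $\mu\le1$, we have $r\le2\mu^2+2v(\mu)$, where $v(\mu)=\mathsf EY^2\mathbb I(|Y|>T)$. The function $v$ is even, $v(0)\le CJ/N$, and $|v''(\mu)|\le\mathsf EY^2|z^2-1|\le C$. Hence, $r\le C(\mu^2+J/N)$.

For $\mu>1$, we use $r\le2+2\mathsf E(Y-\rho)^2$ and $|Y-\rho|\le\min\{|Y|,T\}$. This gives $r\le C\mu^2$, which suffices for $\mu\le A$. If $\mu>A$, then $Y\ge\mu/2$ outside an event of probability at most $N^{-4}$. Therefore, $r\le C(1+T^2(T/\mu)^{2\lambda-2})\le Cw(\mu)$.

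Assume $(L_\lambda)$. For $\mu\le T$, the claim follows from (2). Let $\mu>T$ and $-1\le z\le0$. Then either $\rho=0$ or $\mu-\rho\ge h(Y,T)$. In both cases, $\mu-\rho\ge cT(T/\mu)^{\lambda-1}$. Together with (2) and $A\le4T/c_0$, this gives $r\ge cw(\mu)$. □

**Lemma 3.** *(a) Under $(U_\lambda)$, $R_J+J\le CW_J$ for every $\theta$.*

*(b) For every $h$ and $\theta$, $R_J+J\ge cW_J/J$.*

*(c) Under $(L_\lambda)$, $R_J(T_U)+J\ge cW_J$ for every $\theta$. The same holds for $R_J(T_{\min})$ if $\theta\in\Theta$ and $J\ge C$.*

**Proof.** All claims except the last follow by summing the bounds of Lemma 2. For the last one, choose $c_0>0$ with $1-c_0^2>1/(2s+1)$. Thresholds $T\ge c_0T_U$ are covered by Lemma 2. For $T<c_0T_U$, (2) gives

$$R_J(T)\ge(N-1)\Phi(-c_0T_U-1)=N^{1-c_0^2-o(1)}.\tag{3}$$

On the other hand, $W_J\le CJ^2N^{1/(2s+1)}$ by Lemma 1. □

## 4. Statistical Estimate of the Mean Square Risk

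By Stein's identity [9], $r(\mu,T)=\mathsf EF(\mu+z,T)$, where

$$F(y,T)=\begin{cases}y^2-1,&|y|\le T;\\ h^2(y,T)+1-2h'_y(y,T),&|y|>T.\end{cases}$$

Let $\Lambda_J$ be the supremum of $|F(y,T)|$ over all $y$ and $T\le T_U$. It is known to the observer, and $1\le\Lambda_J\le J^C$ for $J\ge2$. Put

$$S_j(T)=\sum_kF(Y_{j,k},T),\qquad r_j(T)=\mathsf ES_j(T),\qquad d_j=3\Lambda_JJ^{3/2}2^{j/2}.$$

SURE is the sum of all the $S_j(T)$. We retain a term only when it stands well above its own noise. At the other levels, we count the known risk of pure noise and the coefficients that are visible individually:

$$\tilde R_J(T)=\sum_{j<J}\tilde r_j(T),\qquad
\tilde r_j(T)=\begin{cases}S_j(T),&S_j(T)\ge d_j;\\[2pt] 2^jr(0,T)+\sum_k\big(1+h^2(Y_{j,k},T)\big)\mathbb I(|Y_{j,k}|>2T_U),&S_j(T)<d_j.\end{cases}$$

Fix a set $\mathcal T\subset[0,T_U]$ of at most $N$ thresholds that contains $T_U$. Let $\Omega_J$ be the event that $\max|z_{j,k}|\le\frac32T_U$ and that $|S_j(T)-r_j(T)|\le d_j/J$ for all $j<J$ and $T\in\mathcal T$. By the Gaussian tail bound and Hoeffding's inequality [23],

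$$\mathsf P(\Omega_J^c)\le N^{-5/4}+2JNe^{-9J/2}\le2/N.\tag{4}$$

Let $J\ge3$ and $T\in\mathcal T$. On $\Omega_J$, the following implications hold:

$$S_j\ge d_j\ \Rightarrow\ |S_j-r_j|\le\frac{r_j}{J-1};\qquad\qquad S_j<d_j\ \Rightarrow\ r_j<2d_j;\tag{5}$$

$$|\mu_{j,k}|>A\ \Rightarrow\ |Y_{j,k}|>2T_U\ \Rightarrow\ |\mu_{j,k}|>\frac{T_U}2\ \text{ and }\ \frac14\le\frac{|Y_{j,k}|}{|\mu_{j,k}|}\le4.\tag{6}$$

Moreover, the first inequality in (2) shows that

$$r_j<2d_j\ \Rightarrow\ I_j\le J^C\min\{2^{j/2},I_j\}.\tag{7}$$

Define the *hidden part* of $W_J$ as the nonrandom quantity

$$V_J=\sum_{j:\ r_j(T_U)<2d_j}\ \sum_k\mu_{j,k}^2\,\mathbb I(|\mu_{j,k}|\le A).$$

**Lemma 4.** *Let $J\ge3$. Then $V_J\le J^CH_J$. If $h$ has finite index $\lambda$, then on $\Omega_J$,*

$$c(W_J-V_J)\le\tilde R_J(T_U)+J\le CW_J.$$

*For arbitrary $h$, the same holds with $\lambda=1$ and with the left-hand side divided by $J$.*

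**Proof.** Level $j$ contributes at most $A^2I_j$ to $V_J$, so the first claim follows from (7).

Suppose that $h$ has index $\lambda$. If $S_j\ge d_j$, then $r_j/2\le\tilde r_j\le2r_j$ by (5). By Lemma 2, $\tilde r_j$ then lies between $c\sum_kw(\mu_{j,k})$ and $C\sum_k(w(\mu_{j,k})+J/N)$.

If $S_j<d_j$, then $r_j<2d_j$, so the coefficients of this level with $|\mu_{j,k}|\le A$ are counted in $V_J$. By (6), all its other coefficients satisfy $|Y_{j,k}|>2T_U$. Again by (6), whenever $|Y_{j,k}|>2T_U$,

$$c\,w(\mu_{j,k})\le1+h^2(Y_{j,k},T_U)\le C\,w(\mu_{j,k}).$$

Finally, $0\le r(0,T_U)\le CJ/N$. Summing over the levels proves both inequalities.

For arbitrary $h$, the upper bounds are unchanged because $(U_1)$ holds. In the lower bounds, use $r(\mu,T_U)\ge cw(\mu)/A^2$ and $1+h^2\ge w(\mu)/A^2$. □

## 5. Asymptotic Properties of the Risk Estimate

The first theorem replaces the error $\sqrt N$ of SURE by a quantity that adapts to the signal.

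**Theorem 1.** *For every $\theta$ and $J\ge3$, with probability at least $1-2/N$,*

$$|\tilde R_J(T)-R_J(T)|\le\frac{R_J(T)}{J-1}+J^CH_J\qquad\text{for all }T\in\mathcal T.$$

*In particular, let $\theta\in\Theta$, and let $T_J\in[0,T_U]$ be nonrandom thresholds such that $R_J(T_J)\ge N^{\kappa+\varepsilon}$ for some $\varepsilon>0$ and all large $J$. Then $\tilde R_J(T_J)/R_J(T_J)\to1$ almost surely.*

**Proof.** The function $\mu\mapsto r(\mu,T)$ is even and bounded by $\Lambda_J$. Its second derivative $\mathsf EF(\mu+z,T)(z^2-1)$ is bounded by $2\Lambda_J$ in absolute value. Hence,

$$|r(\mu,T)-r(0,T)|\le2\Lambda_J\min\{\mu^2,1\}.$$

We work on $\Omega_J$. By (5), the levels with $S_j\ge d_j$ give a total error of at most $R_J(T)/(J-1)$. At any other level, (6) yields

$$|\tilde r_j-r_j|\le(2\Lambda_J+1+T_U^2)I_j,$$

and (5) and (7) apply. The last claim follows from Lemma 1, (4) and the Borel–Cantelli lemma. □

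When the risk is below $N^\kappa$, Theorem 1 gives no guarantee of relative accuracy. To treat all signals, we call an estimate $X$ *$K$-accurate* for $R_J$ if

$$\frac1K\le\frac{X+J}{R_J+J}\le K.$$

The added term $J$ is of the order of the soft thresholding risk of one large coefficient.

**Theorem 2.** *Let $h$ have finite index $\lambda$. For every array $\theta$ and every $K\ge C$, there is a nonrandom set $B$ of resolutions with the following properties.*

*(a) For $J\notin B$, the estimate $\tilde R_J(T_U)$ is $K$-accurate for $R_J(T_U)$ with probability at least $1-2/N$.*

*(b) For all $n\ge2$,*

$$\#(B\cap[1,n])\le\Big(1-\frac1\lambda\Big)n+\frac1\lambda\log_2H_n+C\Big(\frac nK+\ln n\Big).\tag{8}$$

*If $\theta\in\Theta$, the same is true for $R_J(T_{\min})$. For arbitrary $h$ and $\theta$, and for either risk, the statement holds with $\lambda=1$ in (8) and with $KJ$ in place of $K$ in (a).*

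**Proof.** Let $\delta=C_1/K\le1/2$, where $C_1$ is a large constant. Let $B$ consist of the first few resolutions, which are excluded in Lemmas 3 and 4, and of the set

$$B'=\{J\ge3:\ V_J>(1-\delta)W_J\}.$$

For $J\notin B$, we have $W_J-V_J\ge\delta W_J$. Lemmas 3 and 4, together with (4), then give (a) in all the stated cases.

To prove (b), we compare $W_{J-1}$ with $W_J$. In passing from $J$ to $J-1$, one level is removed, $A$ decreases, and each $\mu_{j,k}$ is divided by $\sqrt2$. The function $w$ is nondecreasing in $A$ and satisfies

$$w(\mu/\sqrt2)\le2^{\lambda-1}w(\mu)\ \text{ for all }\mu,\qquad w(\mu/\sqrt2)=\tfrac12w(\mu)\ \text{ for }|\mu|\le A.$$

Therefore,

$$W_{J-1}\le\tfrac12V_J+2^{\lambda-1}(W_J-V_J).$$

Put $\eta=\log_2(1+2^\lambda\delta)\le C/K$. It follows that

$$\log_2W_J-\log_2W_{J-1}\ge\begin{cases}1-\eta,&J\in B';\\-(\lambda-1),&J\notin B'.\end{cases}$$

Let $b=\#(B'\cap[1,n])>0$, and let $m$ be the largest element of this set. Summing over $3\le J\le m$ and using $W_2\ge1$, we obtain

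$$b(\lambda-\eta)\le(\lambda-1)n+\log_2W_m.$$

Since $m\in B'$, Lemmas 1 and 4 give $W_m\le2V_m\le2n^CH_n$. As $b\eta\le Cn/K$, this proves (8). □

**Remark 2.** By (4), almost surely the estimate is $K$-accurate for all large $J\notin B$. For soft thresholding, the upper density of $B$ is at most $1/2+C/K$ for every $\theta$. It is at most $\kappa+C/K$ for $\theta\in\Theta$, and at most $C/K$ if $H_J=N^{o(1)}$. The set $B$ depends on the signal and is not observed.

## 6. The Minimax Proportion of Failures

Let $X=(X_J)$ be a sequence of estimates, each based on the observations (1) at its own resolution. For tolerances $K=(K_J)$, $K_J\ge1$, put

$$Q_n(X,\theta,K)=\frac1n\sum_{J=1}^n\mathsf P_\theta(X_J\text{ is not }K_J\text{-accurate for }R_J),\qquad Q_n(K)=\inf_X\sup_{\theta\in\Theta}Q_n(X,\theta,K).$$

The estimates in the infimum may depend on $\Theta$ and $n$.

**Theorem 3.** *The following statements hold both for $R_J=R_J(T_U)$ and for $R_J=R_J(T_{\min})$.*

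*(i) For every $h$, if $K_J/J\to\infty$ and $\ln K_J=o(J)$, then $Q_n(K)\to\kappa$.*

*(ii) If $h$ has index $\lambda\in[1,\infty]$, then for every constant tolerance $K$,*

$$1-\frac{1-\kappa}\lambda\le\liminf_{n\to\infty}Q_n(K)\le\limsup_{n\to\infty}Q_n(K)\le1-\frac{1-\kappa}\lambda+\frac CK.$$

*(iii) For every $h$ and constant tolerances, $\lim_{K\downarrow1}\liminf_{n\to\infty}Q_n(K)=1$.*

*The upper bounds in (i) and (ii) are attained by $\tilde R_J(T_U)$. Moreover, in (i) and (ii), for every sequence $X$, there is a single $\theta\in\Theta$ for which $\limsup_nQ_n(X,\theta,K)$ is at least $\kappa$ and $1-(1-\kappa)/\lambda$, respectively.*

The lower bounds use random signals of the following kind. A *batch* of size $m$ at level $j$, where $m\le2^j$ is a power of two, is obtained by dividing the level into $m$ equal blocks. In each block, one uniformly chosen coefficient $\mu_{j,k}$ equals $\pm u$ with a random sign, and the others are zero. The squared amplitude $u^2$ is proportional to $2^{J-U}$, where $U$ is uniform on an interval $[0,D]$. All random choices are independent, and different batches occupy different levels. The risks depend on these choices only through the variables $U$.

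**Lemma 5.** *Suppose that, at resolution $J>j$, a batch satisfies*

$$m^22^{-j}(\cosh u^2-1)\le\eta\le1\tag{9}$$

*for all values of its variable $U$. Then replacing the observations at level $j$ by pure noise changes the joint law of the observations and of all the variables $U$ by at most $\sqrt\eta$ in total variation.*

*Suppose in addition that always $c_1G2^{-U}\le R_J+J\le c_2G2^{-U}$ for a nonrandom $G$. Then any estimate is $K$-accurate with probability at most $\sqrt\eta+D^{-1}\log_2(K^2c_2/c_1)$.*

**Proof.** Given $U$, the likelihood ratio of one block with respect to pure noise has second moment $1+m2^{-j}(\cosh u^2-1)$. Hence, the chi-square divergence for the whole level is at most $e^\eta-1\le2\eta$. This gives the first claim.

After the replacement, the estimate is independent of $U$. Accuracy confines $U$ to an interval of length $\log_2(K^2c_2/c_1)$ determined by the estimate. This gives the second claim. □

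**Proof of Theorem 3.** The upper bounds follow from Theorem 2 and Lemma 1. In (i), apply the last statement of Theorem 2 with an arbitrarily large constant. For $\lambda=\infty$, the upper bound is trivial.

For the lower bounds, fix a small $\varepsilon>0$, let $n\to\infty$, and put $t^*=(1-\kappa)n\ge n/2$. We allow an arbitrary fixed *background* from $\Theta$ on the levels $j\le\log_2n$. It contributes $O(n^2)$ to $W_J$ for $J\le n$. On the remaining levels, we place batches. It suffices to bound the mean of $Q_n(X,\theta,K)$ under the resulting prior.

*Step 1: late batches.* Let $q=\lceil1/\varepsilon\rceil$ and $\Delta=\varepsilon^2n$. For $i=1,\dots,q$, place a batch at the even level $j_i=2\lfloor i\kappa n/q\rfloor$. Its size is $2^{j_i}$ if $p\ge2$ and $2^{j_i/2}$ if $p<2$. Its amplitude is defined by

$$\|\theta_{j_i,\cdot}\|_2^2=2^{-t^*-(q-i+1)\Delta-U_i},\qquad U_i\text{ uniform on }[0,\Delta].$$

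For such a batch, the Besov constraint reads

$$\|\theta_{j,\cdot}\|_2^2\le M^22^{-j(2s+1/2-1/\bar p)}.$$

It holds for large $n$, because $j_i\le2\kappa n$ and $\kappa(4s+1-2/\bar p)\le1-\kappa$.

Let $t^*+4\varepsilon n\le J\le n-\varepsilon n$, and let $i$ be the largest index with $j_i<J$. We claim that

$$J-t^*\le j_i/2+1.$$

For $i=q$, this follows from $j_q/2\ge\kappa n-1$. For $i<q$, it follows from $j_i\ge J-\varepsilon n-2$ and $J+\varepsilon n\le2t^*$.

The energy of batch $i$ is $mu^2=G2^{-U_i}$, where

$$G=2^{J-t^*-(q-i+1)\Delta}\le2^{j_i/2+1-\Delta}.$$

Since $m\ge2^{j_i/2}$, we have $u\le1$. Thus, (9) holds with $\eta=G^22^{-j_i}\le2^{2-2\Delta}$.

Each preceding late batch has energy at most $G2^{-\Delta}$, and the subsequent ones are not yet present in (1). Also, $(q+1)\Delta\le2\varepsilon n$, so $G2^{-\Delta}\ge2^{2\varepsilon n}$. The background, the term $J$ and the batches of Step 2 (when they are used) contribute at most $Cn^22^{\varepsilon n}$ to $W_J$. By (2) and Lemma 3(a) with $\lambda=1$,

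$$\Phi(-1)\,G2^{-U_i}\le R_J+J\le Cq\,G2^{-U_i}.$$

By Lemma 5, if $\ln K_J=o(J)$, any estimate fails with probability $1-o(1)$, uniformly over these $(\kappa-5\varepsilon)n+O(1)$ resolutions. This proves the lower bound in (i), and also in (ii) for $\lambda=1$.

*Step 2: early batches.* Assume $(U_\lambda)$ with $1<\lambda<\infty$, and let $K$ be constant. Put $\xi=1/(4s+4)$. Choose a large constant $D$, and then an integer

$$L\ge\max\{4/\xi,\ (2D+2)/\varepsilon\}.$$

Write $t_b=bL$. For every $b$ with $\varepsilon n\le t_b\le t^*$, add a batch of size $2^b$ at the odd level $j_b\in(\xi t_b-1,\xi t_b+1]$, with

$$u^2=n2^{J-t_b-U_b},\qquad U_b\text{ uniform on }[0,D].$$

These levels are distinct. The Besov constraint holds for large $n$, because

$$\|\theta_{j_b,\cdot}\|_p\le\sqrt n\,2^{t_b/16-t_b/2},\qquad j_b(s+1/2)\le t_b/4+s+1.$$

The early batches contain at most $2^{1+\varepsilon n}$ nonzero coefficients, as required in Step 1.

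Since $2b\le\xi t_b/2$, we have $m^22^{-j_b}\le2^{1-\xi\varepsilon n/2}$. Consequently, (9) holds with $\eta\to0$ whenever

$$u^2\le\xi\varepsilon n/8.\tag{10}$$

For $J\ge\varepsilon n$, inequality (10) also implies $u\le T_U/4$.

Let $t_{b-1}\ge\varepsilon n$, $t_b\le t^*$, and consider the resolutions

$$J=t_{b-1}+x,\qquad L/\lambda+D\le x\le L-D.$$

Here, $j_b<J$, and batch $b$ has energy $G2^{-U_b}$ with $G=2^bn2^{x-L}$. It satisfies (10) if $2^{-D}\le\xi\varepsilon/8$. We check that the rest of $W_J$ is at most $CG2^{-D}$, where $C$ does not depend on $D$ or $L$.

- The early batches with indices greater than $b$ contribute at most $G\sum_{i\ge1}2^{-i(L-1)}\le G2^{-D}$.
- The early batches with smaller indices contain fewer than $2^b$ nonzero coefficients, each with $\mu^2\ge n2^{x-D}$. Since $A^2\le Cn$ and $\lambda(x-D)\ge L$, each of them has
$$w(\mu)\le1+Cn2^{-(\lambda-1)(x-D)}\le1+Cn2^{x-L-D}.$$
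For large $n$, their total contribution is at most $CG2^{-D}$.
- The late batches have total energy at most $q$. Together with the background and the term $J$, they contribute $O(n^2)=o(G2^{-D})$.

By Lemma 3(a), $R_J(T_U)+J\le CG2^{-U_b}\le N^{1/16+o(1)}$. By (3), thresholds below $T_U/2$ have a larger risk. For $T\ge T_U/2\ge u$, the third inequality in (2) applies. Thus,

$$\tfrac12G2^{-U_b}\le R_J+J\le CG2^{-U_b}.$$

By Lemma 5, the probability of failure is at least $1-\varepsilon$ for large $n$, provided that $D$ was chosen large enough in terms of $K$ and $\varepsilon$.

Each cycle of length $L$ contains at least $L(1-1/\lambda-\varepsilon)$ such resolutions. Adding the resolutions of Step 1, we obtain the proportion

$$(1-\kappa)\Big(1-\frac1\lambda\Big)+\kappa-O(\varepsilon)=1-\frac{1-\kappa}\lambda-O(\varepsilon).$$

Only $(U_\lambda)$ was used. Therefore, the case of index $\infty$ follows by letting $\lambda\to\infty$.

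*Step 3: tolerances close to one.* Use only the early batches, now for $\varepsilon n\le t_b\le n+2L$. Take $D=1$ and $L\ge4/\xi$ such that $2^{-L}\le\xi\varepsilon/8$.

Let $\varepsilon n\le t_{b-1}<J\le\min\{t_b,n\}$. Batch $b+1$ satisfies (10). Its energy is $G2^{-U_{b+1}}$, where $G\ge2^{b+1-2L}n$. Lemma 3(a) with $\lambda=1$ gives

$$R_J+J\le C2^bn\le C4^LG.$$

As before, only thresholds in $[T_U/2,T_U]$ matter. For these thresholds, $u\le T_U/4$ implies $r(u,T)-r(0,T)=u^2+o(1)$ uniformly. Indeed, the coefficient is set to zero outside an event whose probability is a negative power of $N$. Hence,

$$R_J=R_J'+G\big(2^{-U_{b+1}}+o(1)\big),$$

where $R'_J$ is the corresponding risk with this batch deleted.

Accuracy implies $|X_J-R_J|\le(K-1)(R_J+J)$. It therefore confines $2^{-U_{b+1}}$ to an interval of length $C4^L(K-1)+o(1)$ determined by $X_J$ and $R'_J$. After the replacement of Lemma 5, both are independent of $U_{b+1}$. Thus, the probability of accuracy is at most $C4^L(K-1)+o(1)$ at $(1-\varepsilon)n-O(1)$ resolutions. Letting $K\downarrow1$ and then $\varepsilon\to0$ proves (iii).

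*Step 4: a single signal.* In Steps 1 and 2, all batches lie at levels between $c(\varepsilon)n$ and $n$, and the bounds are uniform in the background. Take $\varepsilon_l\to0$, and also $\lambda_l\to\infty$ in the case of index $\infty$. Choose $n_l$ recursively, so large that $n_{l-1}\le\log_2n_l$ and all the new levels exceed $n_{l-1}$.

At stage $l$, use the signal already constructed as the background. Select a realization of the batches for which $Q_{n_l}(X,\theta,K)$ is within $O(\varepsilon_l)$ of the lower bound or exceeds it. Later stages do not affect the resolutions $J\le n_l$. The constraints defining $\Theta$ concern each level separately, so the limiting signal belongs to $\Theta$. □

**Remark 3.** The exponent $\kappa$ in Theorem 1 cannot be lowered. Take one batch at level $2\lfloor\kappa J\rfloor-2$, with size as in Step 1 and energy $N^{\kappa-\varepsilon}$. It belongs to $\Theta$ for large $J$, and by Lemma 5 it is asymptotically indistinguishable from zero. Yet it raises $R_J(T_U)$ from $O(J)$ to at least $cN^{\kappa-\varepsilon}$.

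We now turn to confidence sets for the vector $\mu$ in (1). For a sequence of Euclidean balls $\mathcal C_J$, define the average coverage

$$P_n=\inf_{\theta\in\Theta}\frac1n\sum_{J=1}^n\mathsf P_\theta(\mu\in\mathcal C_J).$$

**Theorem 4.** *Consider soft thresholding.*

*(a) Let $K\ge C$, and let $\mathcal C_J$ have center $(\rho_h(Y_{j,k},T_U))_{j,k}$ and squared radius $K^2(\tilde R_J(T_U)+J)$. For every $\theta$ and $J\ge3$, the squared radius is at most $CK^2(R_J(T_U)+J)$ with probability at least $1-2/N$. Moreover,*

$$\liminf_{n\to\infty}P_n\ge1-\kappa-C/K.$$

*(b) Let $\mathcal C_J$ be any data-dependent balls whose squared radii are at most $K_J(R_J(T_U)+J)$ with probability tending to one uniformly on $\Theta$, where $\ln K_J=o(J)$. Then $\limsup_nP_n\le1-\kappa$.*

**Proof.** The bound on the radius follows from Lemmas 3(c) and 4. Let $J\notin B$, with $B$ from Theorem 2. On $\Omega_J$, a failure to cover implies that the squared error exceeds $KR_J(T_U)$. By Markov's inequality, this has probability at most $1/K$. Now (8) and Lemma 1 give (a).

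For (b), use the prior and the resolutions of Step 1, and replace level $j_i$ by pure noise. The observations then come from a signal in $\Theta$ whose risk, increased by $J$, is at most $CqG2^{-\Delta}$. With probability $1-o(1)$, the radius is therefore at most $\sqrt G\,2^{-\Delta/2+o(n)}$.

Coverage requires $\|\mu_{j_i,\cdot}\|_2=\sqrt G\,2^{-U_i/2}$ to lie in an interval determined by the ball, of length at most twice its radius. After the replacement, this interval is independent of $U_i$. For any fixed $\zeta>0$, the values $U_i\le(1-\zeta)\Delta$ that meet this requirement form a set of length $o(1)$. Hence, the requirement is met with probability $o(1)$. By Lemma 5, the same is true before the replacement. Thus, $\limsup_nP_n\le1-\kappa+5\varepsilon$ for every small $\varepsilon$. □

## 7. Examples

We apply Theorem 3(ii) to the thresholding functions discussed in [8]. The signals have Lipschitz regularity $\gamma\ge1/4$, the formulas for $h$ refer to $y>T$, and the proportions are limits as $K\to\infty$.

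- **Soft thresholding:** $h=T$. The index is one, and the proportion of failures is $1/(4\gamma+1)$. For $\gamma=2$, the order of the risk can be determined at eight resolutions out of nine.

- **Hybrid thresholding:** $h=T^\lambda y^{1-\lambda}$. The index is $\lambda$, and the proportion is $1-4\gamma/(\lambda(4\gamma+1))$. For the non-negative garrote [3], $\lambda=2$, and the proportion is $(2\gamma+1)/(4\gamma+1)>1/2$.

- **SCAD [5] and firm thresholding [4]**, with the upper threshold a fixed multiple of $T$. Here, $h$ vanishes beyond the upper threshold. The index is $\infty$, and the proportion is one.

- **Hyperbolic tangent and sigmoid thresholding:** for a fixed $\beta>0$,
$$h=T\big(1-\tanh(\beta(y-T)/T)\big)\qquad\text{or}\qquad h=\frac{2T}{1+e^{\beta(y-T)}}.$$
Again, the index is $\infty$, and the proportion is one.

With the tolerance $J\ln(J+2)$, the proportion equals $1/(4\gamma+1)$ for all these functions. For the body with $s=p=1$, which is used to model signals of bounded variation, it equals $1/4$.

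## 8. Conclusions

A fixed signal can conceal the order of the thresholding error, up to a logarithmic factor, only at a limited proportion of resolutions. Over a Besov body, the sharp value of this proportion is the exponent of the undetectable energy. A modification of SURE attains it without knowledge of the smoothness and without a self-similarity assumption.

For accuracy up to a constant factor, the thresholding function matters. The faster it removes the bias from large coefficients, the more often the risk can be dominated by coefficients that cannot be seen. Soft thresholding has the smallest proportion of failures among the functions that have an index.

These guarantees concern proportions of resolutions and do not certify a particular $J$. Unknown variance, the discretization error of sampled signals, dependent or non-Gaussian noise, and the realized loss at the SURE threshold are not treated here.
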